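# A Sharp Lookahead Threshold for Noise Cancellation in Wireless Federated Learning with User Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private federated learning over a Gaussian multiple access channel in which each of $K$ users joins each of $T$ rounds independently with probability $p$ and is otherwise silent. The users supply the privacy noise, and this noise accumulates in the model. We determine how much of it they can take back in later rounds, without coordinating, when the server knows who participates. The answer depends on the number $\ell$ of rounds for which a user knows its own participation in advance. Let $W=\ln(1/\delta')/(Kp^2)$, where $\delta'$ is the allowed probability of a bad participation pattern. For $\ell$ below $W/2$, the least normalized root-mean-square accumulated noise is asymptotic to $\frac1\pi\ln T+\frac1{2\sqrt p}$, so lookahead gives no first-order gain. Above $W/2$ it is $\Theta(\ln T+\sqrt W+(p\ell)^{-1/4})$. With unlimited lookahead it is asymptotic to $\frac1\pi\ln T+\sqrt W$. We also show that, in long runs, cancellation recovers the $K^{-3/4}$ privacy scaling of secret sampling when the sample is public.

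## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model from gradients computed by many users. A wireless channel adds simultaneous transmissions, so the PS can receive the sum of the gradients directly. The channel also adds the noise that users inject for differential privacy (DP), and the noise of each user then protects all the others.

In [2], this pooling was shown to give a leakage of $O(K^{-1/2})$. In [3], the authors use the anonymity of the transmitters, assuming that the users know how many of them transmit. Seif, Chang and Tandon [1] let each user decide independently whether to participate. They derive a per-round bound of order $K^{-3/4}$ at the sampling probability
$$p^*=\sqrt{2\ln(2/\delta')/K}.$$
These schemes draw fresh noise in every round, so the variance of the accumulated noise grows linearly in time.

A trusted server does much better by correlating its noise across rounds [4]–[6]. Its optimal normalized root-mean-square error is $\frac1\pi\ln T+O(1)$ [7], [8]. In [9], [10], the trusted server is replaced by cryptographic protocols that pass secret state from each group of participants to the next. In [11], users generate correlated noise locally to obtain local DP. Closest to our setting is [12], where a sampled user adds new noise and subtracts the noise of its previous participation. These works do not determine the least accumulated noise attainable under independent sampling and aggregation.

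In the system of [1], only the user who injected a noise term can remove it, and only when that user is sampled again. This raises the following question: *how much noise must remain in the model, and how far ahead must users see their own sampling decisions to reach that minimum?* The second part matters in a wireless system. Under uniform sampling a user can toss all its coins in advance, whereas under channel aware sampling it can see only as far as it can predict its channel.

| Scheme | Root-mean-square accumulated noise | At $p=p^*$, up to logarithms |
|---|---|---|
| Fresh noise [1] | $\sim\sqrt{T/2}$ | $T^{1/2}$ |
| Best with $\ell$ below $W/2$ (Theorem 2a) | $\sim\frac1\pi\ln T+\frac1{2\sqrt p}$ | $K^{1/4}$ |
| Best with $\ell$ above $W/2$ (Theorem 2b) | $\Theta(\ln T+\sqrt W+(p\ell)^{-1/4})$ | $K^{1/8}$ for $\ell=1$ |
| Best with $\ell=\infty$ (Theorem 1) | $\sim\frac1\pi\ln T+\sqrt W$ | $1$ |
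| Trusted server [7], [8] | $\sim\frac1\pi\ln T$ | $1$ |

**Table I.** Normalized accumulated noise at equal privacy.

**Main Contributions:** We prove the three middle rows of Table I, each with a matching converse. They give the exact first-order cost of uncoordinated sampling for short and for unlimited lookahead, and they locate a sharp threshold at $\ell=W/2$. The main difficulty is that the cost is set by rare rounds with few quickly returning participants. Our converses expose such rounds by changing the law of the sampling coins. We also give a user-level privacy guarantee and a convergence bound.

Several ingredients are borrowed. Gaussian terms that cancel along the edges of a graph appear in [13], with users rather than rounds as vertices. The link between prefix sums and the Hilbert transform is classical [14]. Appendix C adapts the cut-counting method of [15] and the resistance argument of [16].

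*Notations:* $[T]=\{1,\dots,T\}$, $e_t$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean norm. We write $a\ll b$ for $a=o(b)$ and $a\sim b$ for $a/b\to1$. Vectors in $\mathbb R^T$ are extended by zero to $\mathbb Z$.

## II. System Model

*Wireless Channel Model:* User $k$ has independent Bernoulli($p$) coins $B_{k,t}$, and the participants in round $t$ are $\mathcal K_t=\{k:B_{k,t}=1\}$. For convenience the coins are defined for all $t\in\mathbb Z$, although nothing is sent outside $[T]$. After channel inversion as in [1], the PS receives
$$\mathbf y_t=\sum_{k\in\mathcal K_t}\big(\mathbf g_{k,t}(\mathbf w_t)+\mathbf n_{k,t}\big)+\mathbf m_t\in\mathbb R^d .$$
Here $\mathbf g_{k,t}$ is a mini-batch gradient of norm at most $L$, $\mathbf n_{k,t}$ is artificial noise, and $\mathbf m_t\sim\mathcal N(0,N_0\mathbf I)$ is receiver noise. The update is $\mathbf w_{t+1}=\mathbf w_t-\eta\,\mathbf y_t/(Kp)$. We impose no power constraint.

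*Noise Schemes with Lookahead:* We describe one coordinate; the others use the same coefficients and independent Gaussians. User $k$ holds a secret standard Gaussian vector $\zeta_k$ and an auxiliary random seed, independent of each other, of the coins and of the other users. In a *scheme with lookahead* $\ell\in\{0,1,\dots,\infty\}$, the noise $n_{k,t}$ is a linear function of $\zeta_k$. Its coefficients depend only on that user's seed and its own coins up to round $t+\ell$, and they vanish if $B_{k,t}=0$. Different users may follow different rules.

Given all coins and seeds, the total noise $z_t=\sum_k n_{k,t}$ is Gaussian with a $T\times T$ covariance matrix $\Sigma$. The *drift* of the scheme is the mean variance of the accumulated noise,
$$V=\frac1T\sum_{t=1}^T\mathbb E\,(z_1+\dots+z_t)^2 .$$
Receiver noise adds $N_0(T+1)/2$ to this quantity for every scheme. As in [3], we do not rely on it for privacy.

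*Privacy Definitions:* The PS is honest but curious. It is given all coins and seeds, and the received signals without receiver noise. Two inputs are neighbors if they differ in one user's mini-batch in one round, which is record-level privacy for a single pass over the data. User-level privacy is treated in Theorem 3.

**Definition 1.** Given the coins and seeds, training is *$\mu$-private* if the transcripts of any two neighbors have Rényi divergence $D_\alpha\le\alpha\mu^2/2$ for all $\alpha>1$, for all gradient maps bounded by $L$. A scheme is *$(\mu,\delta')$-private* if this holds with probability at least $1-\delta'$ over the coins and seeds.

The conditional guarantee is concentrated DP [17]. A $(\mu,\delta')$-private scheme is therefore $\big(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\,\delta+\delta'\big)$-DP for every $\delta\in(0,1)$.

Put $\sigma_0=2L/\mu$. Let $V^*_\ell$ be the infimum of $V/\sigma_0^2$ over all $(\mu,\delta')$-private schemes with lookahead $\ell$.

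## III. Main Results & Discussions

Write
$$\Lambda=\ln(1/\delta'),\qquad q=Kp^2,\qquad W=\Lambda/q .$$
Thus $q$ is the expected number of users common to two given rounds. All limits are taken as $T\to\infty$, with the other parameters depending on $T$ so that
$$pT\to\infty,\qquad \ln T\ll\Lambda\ll Kp. \tag{1}$$
In words, users participate many times, $\delta'$ is smaller than every power of $1/T$, and the number of participants concentrates at confidence $1-\delta'$. Note that (1) gives $W\ll1/p\ll T$.

### A. Privacy Analysis for Noise Cancellation with User Sampling

We first reduce privacy to a property of $\Sigma$. The following standard fact is proved in Appendix A.

**Lemma 1.** *Given the coins and seeds, the condition*
$$x^\top\Sigma x\ge\sigma_0^2\|x\|_\infty^2\quad\text{for all }x\in\mathbb R^T \tag{2}$$
*is sufficient for $\mu$-privacy. It is necessary if no $\mathcal K_t$ is empty.*

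We begin with users who toss all their coins in advance.

**Theorem 1.** (Unlimited lookahead) *Under* (1),
$$\sqrt{V^*_\infty}\sim\frac{\ln T}{\pi}+\sqrt{\frac{\ln(1/\delta')}{Kp^2}} .$$

Achievability is proved in Appendix B and the converse in Appendix D. The first term is the trusted-server error, and the second is the cost of uncoordinated sampling. To attain the second term, a user sampled in two rounds at distance $r<2W$ adds a Gaussian in the first and subtracts it in the second. Its variance is roughly proportional to $\ln(2W/r)$. A typical user waits $1/p\gg W$ rounds to return, so this work is done by a vanishing fraction of the participants.

Those participants must know that they will return soon. The next Theorem quantifies how much notice they need.

**Theorem 2.** (Limited lookahead) *Assume* (1) *and fix $\varepsilon\in(0,1)$.*

*(a) If $\ell\le(1-\varepsilon)W/2$, in particular if $\ell=0$, then*
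$$\sqrt{V^*_\ell}\sim\frac{\ln T}{\pi}+\frac1{2\sqrt p}.$$

*(b) If $\ell\ge(1+\varepsilon)W/2$, then, with constants depending only on $\varepsilon$,*
$$V^*_\ell=\Theta\Big(\ln^2T+W+\frac1{\sqrt{p\ell}}\Big).$$

The proof is in Appendices B–D. Whenever $p\ln^2T\to0$, the optimal drift falls by an unbounded factor as $\ell$ crosses $W/2$.

The threshold has a simple explanation. With probability about $e^{-2q\ell}$, no participant of a given round is sampled within $\ell$ rounds on either side of it. For $\ell<W/2$ this probability exceeds $\delta'$, so such a round must be protected. All the noise available to it stays in the model for about $1/p$ rounds. Above the threshold, the term $(p\ell)^{-1/2}$ pays for the time scales between $\ell$ and $1/p$, on which no user can plan a cancellation.

The constant in part (a) is attained by repeatedly *reversing the sign* of the outstanding noise. For comparison, the replacement rule of [12] with a constant variance $\sigma^2$ has $V\sim K\sigma^2$ and $\mathbb E\Sigma_{tt}\le2Kp\sigma^2$. Its normalized drift is therefore at least $(1-o(1))/(2p)$, twice the optimal $1/(4p)$.

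Substituting the sampling probability of [1], for which $W\to1/2$, gives the following.

**Corollary 1.** *Assume* (1). *With unlimited lookahead, users match the trusted-server error to first order if and only if $p\gg p^*/\ln T$. If $p=p^*$ and $\ln^8T\ll K/\Lambda$, then*
$$V_0^*\sim\sqrt{\frac K{32\Lambda}},\qquad V_1^*=\Theta\Big(\big(K/\Lambda\big)^{1/4}\Big),\qquad V^*_\infty\sim\frac{\ln^2T}{\pi^2}.$$

Thus at $p^*$, a single round of lookahead reduces the drift to the order of its square root.

**Remark 1.** The converses extend to non-Gaussian noise that is independent of the data, independent across users, and centered given the coins and seeds. Appendix D uses only (2) and second moments. The Hammersley–Chapman–Robbins inequality and $D_2\le\mu^2$ give (2) with $4L^2/(e^{\mu^2}-1)$ in place of $\sigma_0^2$. The lower bounds lose only the factor $\mu^2/(e^{\mu^2}-1)$, which tends to $1$ as $\mu\to0$.

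We next consider *user-level* privacy, in which neighbors may differ in all the mini-batches of one user. Suppose each participant adds fresh noise of variance $\sigma^2$, as in [1]. If the PS knows the sets $\mathcal K_t$, the privacy parameter of user $k$ satisfies
$$\mu^2=\sum_t \frac{4L^2B_{k,t}}{\sigma^2|\mathcal K_t|}\approx\frac{4L^2T}{\sigma^2K}.$$
The gain from sampling has disappeared. Cancellation restores it.

**Theorem 3.** (User-level privacy with known $\mathcal K_t$) *Assume* (1) *and $pT\gg\Lambda(\ln^2T+W)$. One can add to the fresh noise a scheme with unlimited lookahead that multiplies the drift by $1+o(1)$ and has the following property. For each user, with probability at least $1-\delta'$, training is $\mu$-private at the user level with*
$$\mu=(1+o(1))\,\frac{2L}{\sigma}\sqrt{\frac{pT}K}.$$

The proof is in Appendix E. At $p=p^*$ and fixed $L/\sigma$, this is $O(\sqrt T\,\Lambda^{1/4}K^{-3/4})$, the $T$-round scaling of [1], with no secrecy of the sample. The added noise does require more transmit power.

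### B. Convergence Rate of Private FL

The drift enters the optimization error as follows. The proof, in Appendix E, uses the virtual iterates of [18].

**Theorem 4.** *Let the loss $F$ be $\beta$-smooth, with $F(\mathbf w_1)-\inf F\le F_0$. Suppose the mini-batches are fresh, independent of the coins and the noise, and give unbiased gradients of $F$ of norm at most $L$. Every scheme with drift $V$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\frac{4F_0}{\eta T}+\beta\eta\Big(8L^2+\frac{2dN_0}{(Kp)^2}\Big)+\frac{4\beta^2\eta^2dV}{(Kp)^2}+2L^2Te^{-Kp/8}.$$

Take $\eta\propto T^{-1/2}$. Fresh privacy noise acts like $N_0$ and contributes a term of order $T^{-1/2}\,d\sigma_0^2/(Kp)^2$. Optimal cancellation replaces $T^{-1/2}$ in that term by $V_\ell^*/T$. At $p=p^*$ with unlimited lookahead, this factor is $O(\ln^2T/T)$.

## IV. Conclusion & Future Directions

We determined how much privacy noise independently sampled users must leave in the model. Lookahead gives no first-order gain below $\ln(1/\delta')/(2Kp^2)$ rounds and can give an unbounded gain just above that value. With unlimited lookahead, the sampling probability of [1] suffices to match a trusted server.

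Our results are asymptotic. The converses concern additive noise without shared secrets, so they do not apply to the protocols of [9], [10]. We have not determined the constant in Theorem 2(b) or the behavior when $\ell\sim W/2$. Power constraints and temporally correlated participation are natural next steps.

## Appendix A: Proof of Lemma 1 and Tools

Assume (2), and let the inputs differ in round $t$. Split the noise into independent parts with covariances $\sigma_0^2e_te_t^\top$ and $\Sigma-\sigma_0^2e_te_t^\top$, and reveal the second part. The rounds before $t$ then coincide under the two inputs. Round $t$ is a Gaussian mechanism with sensitivity $2L$ and variance $\sigma_0^2$, and the later rounds are the same function of its output under both inputs. This proves sufficiency.

For necessity, take gradients that do not depend on the model and differ by $2L$ in one coordinate of round $t$. That coordinate of $\sum_sx_s\mathbf y_s$ has variance $x^\top\Sigma x$ and mean shift $2Lx_t$. Hence $4L^2x_t^2\le\mu^2x^\top\Sigma x$. ∎

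Besides scalar Chernoff bounds, we use three published results.

* **Matrix Chernoff** [19]. Let $Y_k\succeq0$ be independent $T\times T$ matrices with $\bar Y=\sum_k\mathbb EY_k$ and $Y_k\preceq\lambda\bar Y$. Then $\sum_kY_k\succeq(1-\varepsilon)\bar Y$ except with probability $Te^{-\varepsilon^2/(2\lambda)}$.
* **Janson's inequality** [20, Thm. 2.14]. Let $Y=\sum_iI_i$, where $I_i$ indicates that all coins in a given set equal $1$. Let $\bar\Delta=\sum\mathbb EI_iI_j$ over ordered pairs of intersecting sets, including $i=j$. For $0<c<1$, $\Pr(Y\le c\,\mathbb EY)\le\exp\big(-(1-c+c\ln c)(\mathbb EY)^2/\bar\Delta\big)$.
* **Cut counting** [15]. For an integer $j\ge1$, a connected multigraph on $v$ vertices has at most $v^{2j}$ cuts of size at most $j$ times the minimum.

In Appendices B–D we normalize $\sigma_0=1$. By passing to subsequences, we may assume that quantities such as $W$ and $1/p$ are either bounded or tend to infinity. The constant in $O(\varepsilon)$ is absolute; other implied constants may depend on $\varepsilon$.

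An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-(1+c)\Lambda}$ for a constant $c>0$. By (1), this property survives a union bound over $T^{O(1)}$ events with a common $c$.

A nonnegative function $f(x)$, possibly depending on the coins, *costs* $c$ if some scheme with drift at most $c^2$ satisfies, w.o.p., $f(x)^2\le x^\top\Sigma x$ for all $x$. By Lemma 1, it suffices to bound the cost of $\|x\|_\infty$.

**Costs add.** Suppose $f_j$ costs $c_j$, and put $\lambda_j=c_j/\sum_ic_i$. Run the schemes with independent Gaussians, dividing the variances of the $j$-th by $\lambda_j$. The drift is at most $(\sum_jc_j)^2$, and $(\sum_jf_j)^2\le\sum_jf_j^2/\lambda_j$.

## Appendix B: Achievability for Theorem 1 and Theorem 2(a)

We treat two cases together: $\ell=\infty$ with $\omega=W$, and $\ell=0$ with $\omega=1/(4p)$. Fix a small $\varepsilon>0$, and let $H=\lceil C\omega\rceil$ for a large constant $C=C(\varepsilon)$.

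Divide the rounds $1,\dots,mH$ into $m=\lceil T/H\rceil+1$ blocks of length $H$. Note that $m\to\infty$. Let $\bar x_i$ and $v_i$ be the mean and variance of $x$ on block $i$, so that $\bar x_m=0$.

### 1) Cancellation between blocks

**Lemma 2.** *For weights $c_{ij}\ge0$, let*
$$Q(x)=\sum_{i<j}c_{ij}\big[(\bar x_i-\bar x_j)^2+v_i+v_j\big].$$
*Then $\sqrt Q$ costs $(1+O(\varepsilon))\big(\frac1m\sum_{i<j}c_{ij}(j-i+2)\big)^{1/2}$.*

*Proof.* Each user selects at most one of its sampled rounds in each block, called its *anchor*. Anchors will exist with a common probability $\varrho$, be uniform in their blocks, and be independent across blocks.

For $\ell=\infty$, a block has an anchor if it contains exactly one sampled round. Either $H=1$ or $H=o(1/p)$. Hence $Hp\le1$ and $\varrho=Hp(1-p)^{H-1}\ge Hp/e$.

For $\ell=0$, put $u=1/(1+(H-1)p)$. The seed selects the first position of the block with probability $u$ and each other position with probability $pu$. The anchor is the first sampled round of the block at or after the selected position. The probability of being in the waiting state is $u$ at every position, by induction from $(1-p)u+pu=u$. So the anchor is uniform, and $\varrho=Hpu\ge1-\varepsilon$.

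For each $i<j$, the user draws a Gaussian of variance $c_{ij}/(K\varrho^2)$, adds it at the anchor of block $i$, and subtracts it at the anchor of block $j$. For $\ell=\infty$ it does so only if both anchors exist. For $\ell=0$ it adds the Gaussian whenever the first anchor exists. If the second is missing, it subtracts at its first sampled round after block $j$.

Each Gaussian that is used stays in the sum for at most $(j-i+2)H$ rounds in expectation. The drift is therefore at most $(1+O(\varepsilon))\frac1m\sum c_{ij}(j-i+2)$.

Let $Y_k$ be the part of user $k$'s covariance that comes from pairs with both anchors. Uniformity gives $\sum_k\mathbb E\,x^\top Y_kx=Q(x)$. For $s$ in block $i$ and $t$ in block $j$,
$$(x_s-x_t)^2\le3H\big[(\bar x_i-\bar x_j)^2+v_i+v_j\big].$$
Matrix Chernoff thus applies with $\lambda=3H/(K\varrho^2)$. For $\ell=\infty$ we have $\lambda\le3e^2/(C\Lambda)$, and for $\ell=0$ we have $\lambda=O(1/(Kp))\ll1/\Lambda$. Hence $x^\top\Sigma x\ge(1-\varepsilon)Q(x)$ for all $x$, w.o.p. ∎

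We apply the Lemma to three choices of weights.

*A path.* Take $c_{i,i+1}=H$ and write $R(x)=\sqrt{Q(x)}$. Then $R$ costs $O(\sqrt H)$, and for every $i$,
$$R(x)^2\ge H\sum_jv_j,\qquad R(x)^2\ge\sum_{s\text{ in blocks }i-1,\,i,\,i+1}(x_s-\bar x_i)^2. \tag{3}$$

*One edge.* Taking only $c_{12}=H$ shows that
$$\max_{t\le H}|x_t-\bar x_1|\ \text{ costs }\ O(\sqrt{H/m})=o(\sqrt H). \tag{4}$$

*Inverse-square weights.* We claim that
$$\max_i|\bar x_i|\ \text{ costs }\ (1+O(\varepsilon))\tfrac1\pi\ln T. \tag{5}$$
On $\mathbb Z$, give weight $r^{-2}$ to each pair at distance $r\le m$. Merge all $j\le1$ into vertex $1$ and all $j\ge m$ into vertex $m$. Each cut between consecutive vertices has weight $\sum_{r\le m}1/r$, and the total weight is $O(m)$. Hence $\frac1m\sum c_{ij}(j-i+2)\le\ln m+O(1)$.

Extend $\xi_j=\bar x_j$ to $\mathbb Z$ by keeping it constant outside $[m]$. Let $\hat\xi(\theta)$ be the Fourier transform of the finitely supported sequence $\xi_j-\xi_{j+1}$, divided by $1-e^{\mathrm i\theta}$. Then
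$$\xi_j-\xi_{j+r}=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\xi\,e^{\mathrm ij\theta}(1-e^{\mathrm ir\theta})\,d\theta,\qquad Q(x)\ge\frac1{2\pi}\int_{-\pi}^{\pi}|\hat\xi|^2f\,d\theta,$$
where $f(\theta)=\sum_{r\le m}|1-e^{\mathrm ir\theta}|^2/r^2$. Average the first identity over $m<r\le2m$, where $\xi_{j+r}=0$, and let $u(\theta)$ be the corresponding average of $e^{\mathrm ir\theta}$. By Cauchy–Schwarz,
$$\bar x_j^2\le Q(x)\cdot\frac1\pi\int_0^\pi\frac{|1-u|^2}{f}\,d\theta .$$

For $\theta\le\pi/m$, we have $|1-u|\le2m\theta$ and $f\ge4m\theta^2/\pi^2$, so this range contributes $O(1)$. For $\theta\ge\pi/m$, we have $|u|\le\pi/(m\theta)$. The series defining $f$, extended to all $r\ge1$, sums to $\pi\theta-\theta^2/2$. So in this range $f\ge\pi\theta-\theta^2/2-4/m\ge\theta/4$, and the integrand is at most $\frac1{\pi\theta}+O\big(1+\frac1{m\theta^2}\big)$. Thus $\bar x_j^2\le(\pi^{-2}\ln m+O(1))Q(x)$, and Lemma 2 gives (5).

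### 2) Cancellation near a round

**Lemma 3.** *Let $\omega\to\infty$. There are $a=O(\omega)$ and random vectors $u^{(t)}$, $a<t\le T$, such that $\max_t|x_t-\langle u^{(t)},x\rangle|$ costs $(1+O(\varepsilon))\sqrt\omega$. W.o.p., each $u^{(t)}$ is supported on $[t-a,t+a]$, sums to $1$, and has norm $o(1)$ uniformly in $t$.*

*Proof.* For each $t$ we find a positive semidefinite matrix $M$ on $[t-a,t+a]$ with zero row sums and $x^\top Mx\le x^\top\Sigma x$, such that w.o.p.
$$M_{tt}\ge1,\qquad\sum_s|M_{st}|=O(M_{tt}),\qquad\max_{s\ne t}|M_{st}|=o(1). \tag{6}$$
Then $u=e_t-Me_t/M_{tt}$ has the required properties. Indeed, $(x^\top Me_t)^2\le M_{tt}\,x^\top Mx$, and $\|u\|^2\le\|u\|_1\|u\|_\infty=o(1)$.

Let $Z_{st}$ be the number of users sampled in both $s$ and $t$. It satisfies $\Pr(Z_{st}\ge z)\le(eq/z)^z$.

*Case $\ell=\infty$.* Put $a=2W$, $\varphi(r)=\min\{1,\varepsilon+r/a\}$ and $\Lambda'=(1-5\varepsilon)\Lambda$. For each pair $1\le s<s'$ of its sampled rounds, a user adds at $s$ and subtracts at $s'$ a Gaussian of variance $-\ln\varphi(s'-s)/\Lambda'$. The drift is at most
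$$\frac q{\Lambda'}\sum_{r\le a}r\ln\frac ar\sim\frac{qW^2}{\Lambda'}=(1+O(\varepsilon))W.$$
Let $M$ be the covariance from the pairs containing $t$. We have $\sum_{s\ne t}(1-\varphi(|s-t|))\sim2(1-\varepsilon)^2W$ and $pW\to0$. Therefore
$$\mathbb Ee^{-\Lambda'M_{tt}}=\Big[1-p+p\prod_{s\ne t}\big(1-p+p\,\varphi(|s-t|)\big)\Big]^K=e^{-(2+o(1))(1-\varepsilon)^2\Lambda}.$$
Markov's inequality gives $\Pr(M_{tt}<1)\le e^{-(1+\varepsilon-o(1))\Lambda}$. Also $\sum_s|M_{st}|=2M_{tt}$. Finally, $Z_{st}\le\Lambda/\sqrt{\ln W}$ w.o.p., so $|M_{st}|\le Z_{st}\ln(1/\varepsilon)/\Lambda'=o(1)$.

*Case $\ell=0$.* Put $r=\lceil1/\varepsilon\rceil$ and $\nu=1/((1-2\varepsilon)(4r-2)Kp)$. At each sampled round, a user draws a new Gaussian of variance $\nu$. It sends this Gaussian in that round and in its next $r$ sampled rounds, with coefficients
$$1,\,-2,\,2,\,\dots,\,2(-1)^{r-1},\,(-1)^r .$$
The partial sums are $1,-1,1,\dots,\pm1,0$. Each user thus has at most $r$ Gaussians outstanding, and the drift is at most $Kr\nu=(1+O(\varepsilon))/(4p)$.

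Call a user *good* if it is sampled at $t$ and at least $r$ times in each of $[t-a,t)$ and $(t,t+a]$. For a suitable $a=O(1/p)$ this has probability at least $(1-\varepsilon)p$. So w.o.p. there are at least $(1-2\varepsilon)Kp$ good users.

Let $M$ be the covariance from the $r+1$ Gaussians that each good user sends at $t$. A good user contributes $(4r-2)\nu$ to $M_{tt}$ and at most $4r^2\nu$ to $\sum_s|M_{st}|$. Moreover $|M_{st}|\le4(r+1)\nu Z_{st}$, and w.o.p. $Z_{st}\le e^2q+2\Lambda\ll Kp$. This proves (6). ∎

### 3) Combining the components

If $\omega$ is bounded, then $\|x\|_\infty\le\max_i|\bar x_i|+R(x)$, and $R$ costs $O(1)$.

Otherwise choose $C$ so that $H\ge a$. For $t>a$ in block $i$, Lemma 3 and (3) give
$$|x_t|\le|x_t-\langle u^{(t)},x\rangle|+|\bar x_i|+o(1)R(x).$$
The rounds $t\le a$ are covered by (4) and (5).

In both cases $\|x\|_\infty$ costs $(1+O(\varepsilon))(\frac1\pi\ln T+\sqrt\omega)$. Let $\varepsilon\to0$. ∎

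## Appendix C: Achievability for Theorem 2(b)

If $1/p$ is bounded, the scheme for $\ell=0$ suffices. So let $p\to0$, and put $r_0=\lceil(1+\varepsilon)W/2\rceil\ll1/p$. We may decrease $\ell$ so that $r_0\le\ell\le\varepsilon/(16p)$, since this changes $(p\ell)^{-1/2}$ by $O(1)$.

For $r_0\le r\le\ell$, form a multigraph on $\mathbb Z$ with one edge for each user and each pair of its sampled rounds at distance at most $r$. Each edge carries a standard Gaussian, added at its left end and subtracted at its right end; ends outside $[T]$ are omitted. This scheme has lookahead $r$ and drift at most $2qr^2$, and
$$x^\top\Sigma x=\mathcal E(x):=\sum_{\text{edges }\{s,t\}}(x_s-x_t)^2 .$$

*Cuts.* For nonempty $\mathcal S\subseteq[T]$, let $e(\mathcal S)$ count the pairs at distance at most $r$ with exactly one end in $\mathcal S$. The two extreme elements of $\mathcal S$ give $e(\mathcal S)\ge2r$, with equality for singletons. The $i$-th largest element of $\mathcal S$ has at least $r-i+1$ right neighbors outside $\mathcal S$, so also $e(\mathcal S)\ge\frac r4\min(|\mathcal S|,r)$.

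The number of edges leaving $\mathcal S$ has mean $q\,e(\mathcal S)$ and $\bar\Delta\le(1+4rp)\,q\,e(\mathcal S)$. We have $4rp\le\varepsilon/4$ and $2qr\ge(1+\varepsilon)\Lambda$. By Janson's inequality, for a small $c=c(\varepsilon)>0$, this number is at least $cq\,e(\mathcal S)$ except with probability
$$\exp\big(-(1+\varepsilon/2)\Lambda\,e(\mathcal S)/(2r)\big).$$
Apply cut counting to the graph of all pairs at distance at most $r$, with $\mathbb Z\setminus[T]$ merged into one vertex. It shows that at most $(T+1)^{2j+2}$ sets have $j\le e(\mathcal S)/(2r)<j+1$. Summing over $j\ge1$ and using $\ln T\ll\Lambda$, we find that w.o.p. every $\mathcal S$ has at least $\frac c4qr\min(|\mathcal S|,r)$ outgoing edges.

*Degrees.* Each degree satisfies $\mathbb Ee^{\deg}\le\big(1+p(e^{2(e-1)rp}-1)\big)^K\le e^{4qr}$. So w.o.p. all degrees in $[T]$ are at most $8qr$.

*From cuts to costs.* Let $y_1\ge y_2\ge\cdots$ be the sorted values of $|x_t|$, padded with zeros. Put $j^+=j+1+\lfloor\frac c{64}\min(j,r)\rfloor$. At least $\frac c4qr\min(j,r)$ edges leave the top $j$ vertices, and the vertices ranked strictly between $j$ and $j^+$ absorb at most half that number. Hence at least $\frac c8qr\min(j,r)$ edges join a value $\ge y_j$ to a value $\le y_{j^+}$.

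Given $i\le J\le T$, iterate $j\mapsto j^+$ from $i$ until $J$ is reached or passed. The intervals $[y_{j^+},y_j]$ do not overlap. So, summing over the visited $j<J$,
$$\mathcal E(x)\ge\mathcal E(|x|)\ge\frac c8\,qr\sum_j\min(j,r)\,(y_j-y_{j^+})^2 .$$
The visited indices grow geometrically up to $r$, and by $\Omega(r)$ per step afterwards. Thus $\sum_j1/\min(j,r)=O(1/\min(i,r)+J/r^2)$. By Cauchy–Schwarz and the bound on the drift,
$$y_i-y_J\ \text{ costs }\ O\Big(\sqrt{r/\min(i,r)+J/r}\Big). \tag{7}$$

Now put $J_0=\lceil\sqrt{\ell/p}\,\rceil$ and use (7) with the following choices.

* $(r,i,J)=(r_0,1,r_0)$ costs $O(\sqrt{r_0})$.
* $(r,i,J)=(r,r,2r)$, for $r=r_0,2r_0,4r_0,\ldots\le\ell$, costs $O(\ln T)$ in total.
* $(r,i,J)=(\ell,\ell,J_0)$ costs $O((p\ell)^{-1/4})$.

Together these control $y_1-y_{J_0}$. With the blocks of Appendix B for $\ell=0$, (3) gives $y_{J_0}\le\max_i|\bar x_i|+R(x)/\sqrt{J_0}$. This costs $O(\ln T+(pJ_0)^{-1/2})$. Hence $\|x\|_\infty=y_1$ costs $O(\ln T+\sqrt W+(p\ell)^{-1/4})$. ∎

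## Appendix D: Converses for Theorem 1 and Theorem 2

Fix a private scheme with finite drift. Some round is empty with probability at most $Te^{-Kp}\le\delta'$, so (2) fails with probability at most $2\delta'$.

We omit the user index where possible. Let $X(t)=\sum_{s=1}^tn_s$ for $t\in[T]$, and $X(t)=0$ otherwise. For a family of sequences indexed by users, write $\|X\|_*^2=\sum_k\mathbb E\|X_k\|^2$. Then $\|X\|_*^2=TV$. Write $\nabla f(t)=f(t+1)-f(t)$.

*Changing the law of the coins.* Let $\phi_t\in[0,1]$ be a function of a user's coins with $\mathbb E\phi_t\to1$. Reweight each user independently by $\phi_t/\mathbb E\phi_t$. Call $\phi$ *admissible* if (2) holds with probability $1-o(1)$ under this law, uniformly in $t$. Each user's covariance depends only on its own coins and seed. Taking expectations in (2) under the new law therefore gives, for deterministic $x$,
$$x_t^2\le(1+o(1))\sum_k\mathbb E\big[\phi_{k,t}\langle x,n_k\rangle^2\big]. \tag{8}$$
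The choice $\phi=1$ is admissible.

*Low frequencies.* For an integer $1\le G\ll T$, split a sequence orthogonally as $f=f^{\rm lo}+f^{\rm hi}$ at frequency $1/G$. Define
$$Uf(t)=\sum_{r\in\mathbb Z}\kappa(r)f(t+r),\qquad\kappa(r)=\frac1\pi\int_0^{1/G}\sin\big(\theta(r+\tfrac12)\big)\,d\theta .$$
Its multiplier has modulus $1$ for $0<|\theta|<1/G$ and vanishes at higher frequencies. Hence
$$\|Uf\|=\|f^{\rm lo}\|,\qquad\|\nabla Uf\|=\|\nabla f^{\rm lo}\|\le\|f\|/G,\qquad\|\kappa\|^2\le1/G .$$
The value $UX(t)$ is a fixed linear function of $n$. The coefficient of $n_t$ in it is
$$\sum_{r=0}^{T-t}\kappa(r)=\frac1\pi\int_0^{1/G}\frac{1-\cos((T-t+1)\theta)}{2\sin(\theta/2)}\,d\theta\ge\frac1\pi\ln\frac{T-t+1}G-O(1).$$

Suppose that for some admissible $\phi$, some $\omega\ge0$ and some $\tau\in[T-G,T]$ we have
$$\sum_k\sum_{t=1}^\tau\mathbb E\Big[\phi_{k,t}\big(\sqrt\omega\,n_{k,t}+UX_k(t)\big)^2\Big]\le(1+o(1))\|X\|_*^2 . \tag{9}$$
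Summing (8) over $t\le\tau$ and applying Jensen's inequality then gives
$$(1+o(1))\sqrt V\ge\sqrt\omega+\tfrac1\pi\ln(T/G)-O(1). \tag{10}$$

Inequality (9) is immediate for $\omega=0$, $\phi=1$, $G=1$. This settles Theorem 1 for bounded $W$ and Theorem 2(a) for bounded $1/p$. In the remaining cases we have $1\ll\omega\ll T$, and we choose $G$ with $\omega\ll G\ll T$ and $G\le\omega^2$. Then $\ln G\ll\sqrt\omega$, so it suffices to prove (9).

### 1) Unlimited lookahead

Let $W\to\infty$. Fix a small $\varepsilon>0$, and put $\omega=(1-\varepsilon)W$ and $b=2\omega$. Let $g_-$ and $g_+$ be the distances from $t$ to the user's previous and next sampled rounds, each capped at $G$. Put $g=(1/g_-+1/g_+)^{-1}$, and define
$$\phi_t=\min\{1,g/b\}\ \text{ if }B_t=1,\qquad\phi_t=1\ \text{ if }B_t=0 .$$

*Admissibility.* Fix $y\in(0,1]$. The event $g\le yb$ contains the event $\min g_\pm\le yb$. For any fixed $\gamma>0$, it implies that either $\min g_\pm\le(1+\gamma)yb$ or $\max g_\pm\le(1+1/\gamma)yb$. Since $1\ll b\ll\min(G,1/p)$, it follows that $\Pr(g\le yb)\sim2pyb$. Also $\Pr(g\le yb)\le4pyb$ for all such $y$. By dominated convergence, for fixed $\alpha\ge1$,
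$$1-\mathbb E\phi_t^\alpha=p\int_0^1\alpha y^{\alpha-1}\Pr(g\le yb)\,dy\sim\frac{2\alpha}{\alpha+1}\,p^2b .$$
By Hölder's inequality, the reweighted probability that (2) fails is at most
$$(2\delta')^{1-1/\alpha}\left(\frac{\mathbb E\phi_t^\alpha}{(\mathbb E\phi_t)^\alpha}\right)^{K/\alpha}=\exp\left(-\frac{\alpha-1}\alpha\,\Lambda\Big[1-(1-\varepsilon)\frac{2\alpha}{\alpha+1}+o(1)\Big]\right).$$
For $\alpha=1+\varepsilon$ this tends to $0$.

*Proof of* (9). The following estimates hold for every realization. For a sampled round $t$, let $\partial_tf$ be the average of $f$ on $[t,t+g_+)$ minus its average on $[t-g_-,t)$. Let $I_t$ be the union of these two intervals. By Cauchy–Schwarz,
$$(\partial_tf)^2\le\frac1g\sum_{I_t}f^2,\qquad(\partial_tf)^2\le2G\sum_{I_t}(\nabla f)^2 .$$
Each round lies in at most two of the intervals $I_t$. Therefore
$$\omega\sum_{t:B_t=1}\phi_t(\partial_tf)^2\le\min\{\|f\|^2,\ 2bG\|\nabla f\|^2\}.$$
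For sampled $t\in[\tau]$, where $\tau=T-G$, we have $n_t=\partial_tX$. Apply the first bound to $X^{\rm hi}$ and the second to $X^{\rm lo}$. The triangle inequality gives
$$\omega\sum_{t\le\tau}\phi_tn_t^2\le\|X^{\rm hi}\|^2+o(1)\|X\|^2 . \tag{11}$$

Now let $f=UX$. On the interval $[t,t+g_+)$ we have $g_+f(t)^2\le2\sum f^2+2G^2\sum(\nabla f)^2$. These intervals are disjoint for different sampled $t$, and $\phi_t\le g_+/b$. Hence
$$\sum_{t:B_t=1}\phi_tf(t)^2\le\frac4b\|X\|^2 .$$
Since $n_t=0$ unless $B_t=1$, this bound and (11) show that the cross term in (9) is $o(1)\|X\|^2$. The two square terms sum to at most $\|X^{\rm hi}\|^2+\|X^{\rm lo}\|^2+o(1)\|X\|^2$. This proves (9). Letting $\varepsilon\to0$ in (10) completes the proof of Theorem 1. ∎

### 2) A decomposition for limited lookahead

Assume $p\to0$ and $p\ell\to0$, and choose $G$ for $\omega=1/(4p)$. Let $\mathcal F_t$ be generated by the user's secret randomness, its seed, and its coins up to $t$.

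Let $A(t)$ be the value of $X(t)$ when all coins after $t$ are replaced by $0$. Put $S=X-A$, and $a_t=A(t)-A(t-1)$ for $t\in[T]$. Then:

* $A(t)$ is $\mathcal F_t$-measurable, and $a_t=0$ unless $B_t=1$.
* $S(t)$ is $\mathcal F_{t+\ell}$-measurable, and $S(t)=0$ unless the user is sampled in $(t,t+\ell]$.

In particular $\mathbb EX(t)^2\ge(1-p)^\ell\,\mathbb EA(t)^2$. So $\|A\|_*\le(1+o(1))\|X\|_*$ and $\|S\|_*=O(\|X\|_*)$.

**Lemma 4.** *There is $\tau\in(T-G,T]$ such that, with $a$ restricted to $[\tau]$,*
$$\frac1{4p}\|a\|_*^2\le\|A^{\rm hi}\|_*^2+o(1)\|A\|_*^2 . \tag{12}$$
*Moreover, every filter $h$ with Fourier transform $\hat h$ satisfies*
$$\|h*S\|_*\le\sqrt\ell\,\big(\|h\|+\sqrt p\,\|\hat h\|_\infty\big)\|S\|_*,\qquad\|h*a\|_*\le\big(\|h\|+\sqrt p\,\|\hat h\|_\infty\big)\|a\|_* . \tag{13}$$

*Proof.* Put $\gamma=1-\sqrt{p/G}$. Define $Y(t)=\gamma Y(t-1)+A(t)-A(t-1)$, with $Y(t)=0$ for $t\le0$. For $t\in[T]$ we have $a_t=B_t(Y(t)-\gamma Y(t-1))$. The coin $B_t$ is independent of $Y(t-1)$, and $Y(t)=\gamma Y(t-1)$ when $B_t=0$. Hence
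$$\mathbb Ea_t^2\le2\,\mathbb E[B_tY(t)^2]+2p\gamma^2\,\mathbb EY(t-1)^2=2\,\mathbb EY(t)^2-2(1-2p)\gamma^2\,\mathbb EY(t-1)^2 .$$
Choose $\tau\in(T-G,T]$ with $\sum_k\mathbb EY_k(\tau)^2\le\|Y\|_*^2/G$. Both $1-\gamma$ and $1/G$ are $o(p)$, so summing gives $\|a\|_*^2\le(4+o(1))p\|Y\|_*^2$.

The filter from $A$ to $Y$ has squared gain
$$\frac{|1-e^{\mathrm i\theta}|^2}{(1-\gamma)^2+\gamma|1-e^{\mathrm i\theta}|^2}.$$
This is at most $1/\gamma$ everywhere, and at most $1/(pG)=o(1)$ for $|\theta|\le1/G$. This proves (12).

For (13), write $S(t)=\mathbb E[S(t)\mid\mathcal F_t]+\sum_u\Delta_u(t)$. Here $\Delta_u(t)=\mathbb E[S(t)\mid\mathcal F_u]-\mathbb E[S(t)\mid\mathcal F_{u-1}]$ for $t<u\le t+\ell$, and $\Delta_u(t)=0$ otherwise. Since $\Pr(S(t)\ne0\mid\mathcal F_t)\le p\ell$, conditional Cauchy–Schwarz bounds the norm of the first term by $\sqrt{p\ell}\,\|S\|_*$. Filtering multiplies that norm by at most $\|\hat h\|_\infty$.

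The sequences $\Delta_u$ are martingale differences in $u$, and each is supported on $\ell$ rounds. Therefore
$$\Big\|h*\sum_u\Delta_u\Big\|_*^2=\sum_u\|h*\Delta_u\|_*^2\le\ell\|h\|^2\sum_u\|\Delta_u\|_*^2\le\ell\|h\|^2\|S\|_*^2 .$$
The bound for $a$ is the same argument with $\ell=1$, applied to $t\mapsto a_{t+1}$. ∎

### 3) Below the threshold

Let $p\to0$ and $\ell\le(1-\varepsilon)W/2$, so that $p\ell\to0$. Put $\phi_t=0$ if the user is sampled at $t$ and in another round within distance $\ell$ of $t$, and $\phi_t=1$ otherwise. Reweighting is then conditioning on an event of probability at least
$$(1-2\ell p^2)^K\ge e^{-(1-\varepsilon+o(1))\Lambda}\gg\delta' .$$
So $\phi$ is admissible.

If $B_t=\phi_t=1$, then $S(t)=0$ and $S(t-1)=S(t-\ell-1)=0$. Thus $n_t=a_t$ whenever $\phi_t=1$. With $\omega=1/(4p)$ and $\tau$ from Lemma 4, the left side of (9) is at most
$$\|\sqrt\omega\,a+UA+US\|_*^2 .$$
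By (13), $\|US\|_*\le(\sqrt{\ell/G}+\sqrt{p\ell})\|S\|_*=o(\|X\|_*)$. Summation by parts gives
$$|\langle a,UA\rangle|\le|A(\tau)\,UA(\tau)|+\|A\|\,\|\nabla UA\|\le2G^{-1/2}\|A\|^2 .$$
This cross term is negligible because $\omega\ll G$. Finally, (12) gives $\omega\|a\|_*^2+\|UA\|_*^2\le(1+o(1))\|A\|_*^2$. This proves (9), and (10) completes the proof of Theorem 2(a). ∎

### 4) Above the threshold

Theorem 1 gives $V_\ell^*\ge V_\infty^*=\Omega(\ln^2T+W)$. It remains to prove $V=\Omega((p\ell)^{-1/2})$ when $\ell\ge1$ and $p\ell\to0$.

Put $J=\lceil\sqrt{\ell/p}\,\rceil$ and $h(s)=\max\{0,1-|s|/J\}$. Apply (8) with $\phi=1$ and $x_s=h(s-t)$, and sum over $J\le t\le\tau-J$. Summing the $S$ part by parts, we get
$$(1-o(1))\sqrt T\le\|h*a\|_*+\|(\nabla h)*S\|_* .$$
We have $\|h\|^2\le J$, $\|\hat h\|_\infty=J$, $\|\nabla h\|^2=2/J$ and $\|\widehat{\nabla h}\|_\infty\le2$. By Lemma 4 and $pJ\to0$, the right side is
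$$O\big(\sqrt{pJ}+\sqrt{\ell/J}+\sqrt{p\ell}\big)\|X\|_*=O\big((p\ell)^{1/4}\big)\sqrt{TV}.$$
This completes the proof of Theorem 2(b). ∎

## Appendix E: Proofs of Theorem 3 and Theorem 4

### 1) User-level privacy

Combine the path and inverse-square forms of Appendix B, using $\|x\|_\infty\le\max_i|\bar x_i|+R(x)$. This gives a deterministic matrix $M$ with $x^\top Mx\ge\|x\|_\infty^2$, such that $\sqrt{x^\top Mx}$ costs $O(\ln T+\sqrt W)$. The form is a nonnegative combination of terms $(x_s-x_t)^2$ and $x_s^2$. So $M$ has nonpositive off-diagonal entries and nonnegative row sums.

Choose $\lambda$ with $\Lambda/p\ll\lambda\ll T/(\ln^2T+W)$. W.o.p. the fresh noise has variance at least $v=(1-o(1))Kp\sigma^2$ in every round. Add the scheme for $M$ with its variances multiplied by $v\lambda$. The added drift is $o(vT)$, while the fresh noise has drift $\sim vT/2$. W.o.p. $\Sigma\succeq v(I+\lambda M)$.

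The matrix $\Gamma=(I+\lambda M)^{-1}$ is the inverse of a strictly diagonally dominant matrix with nonpositive off-diagonal entries. Its entries are therefore nonnegative, and its row sums are at most $1$. Since $M\succeq e_te_t^\top$, its diagonal entries, and hence all its entries, are at most $1/\lambda$.

Fix user $k$. As $p\lambda\gg\Lambda$ and $pT\gg\Lambda$, Chernoff bounds give, w.o.p.,
$$\max_t\sum_s\Gamma_{ts}B_{k,s}\le(1+o(1))p,\qquad\sum_{t\le T}B_{k,t}\le(1+o(1))pT .$$
Let $\Delta\in\mathbb R^{T\times d}$ be the difference between the gradients of the two inputs along a common transcript. Its rows satisfy $\|\Delta_t\|\le2LB_{k,t}$. For every transcript,
$$\operatorname{tr}(\Delta^\top\Sigma^{-1}\Delta)\le\frac{4L^2}v\sum_{s,t}\Gamma_{st}B_{k,s}B_{k,t}\le(1+o(1))\frac{4L^2pT}{K\sigma^2}=:\mu^2 .$$

It remains to handle adaptivity (cf. [6]). Let $C$ be the inverse of the lower triangular Cholesky factor of $\Sigma$, and multiply the transcript by $C$. Given the past, round $t$ is then Gaussian with identity covariance, and its two possible means differ by $(C\Delta)_t$. Let $P$ and $P'$ be the two transcript densities. Completing the square in each round writes $P^\alpha(P')^{1-\alpha}$ as a probability density times $\exp\big(\frac{\alpha(\alpha-1)}2\|C\Delta\|_F^2\big)$. Since $\|C\Delta\|_F^2\le\mu^2$, we obtain $D_\alpha\le\alpha\mu^2/2$. ∎

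### 2) Convergence

Except with probability $2Te^{-Kp/8}$, all the ratios $r_t=|\mathcal K_t|/(Kp)$ lie in $[\frac12,2]$. On the exceptional event we use $\|\nabla F\|\le L$, which gives the last term of the bound.

Otherwise condition on the coins and the artificial noise, and put $\tilde{\mathbf w}_t=\mathbf w_t+\frac\eta{Kp}\sum_{s<t}\mathbf z_s$. Given the past, the step $\tilde{\mathbf w}_{t+1}-\tilde{\mathbf w}_t$ has mean $-\eta r_t\nabla F(\mathbf w_t)$ and second moment at most $\eta^2(4L^2+dN_0/(Kp)^2)$. Smoothness and the inequality $2\langle a,b\rangle\ge\|b\|^2-\|a-b\|^2$ give
$$\mathbb EF(\tilde{\mathbf w}_{t+1})\le\mathbb EF(\tilde{\mathbf w}_t)-\frac\eta4\mathbb E\|\nabla F(\mathbf w_t)\|^2+\eta\beta^2\|\tilde{\mathbf w}_t-\mathbf w_t\|^2+\frac{\beta\eta^2}2\Big(4L^2+\frac{dN_0}{(Kp)^2}\Big).$$
Sum over $t$, remove the conditioning, and use $\sum_t\mathbb E\|\tilde{\mathbf w}_t-\mathbf w_t\|^2\le\eta^2dTV/(Kp)^2$. Dividing by $\eta T/4$ proves the Theorem. ∎
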